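# Local Minima of Hinging Hyperplanes with Random Signs and Cube Slices of Fixed Codimension

Claude

*Autonomous unpublished manuscript*

**Abstract** A signed sum of the absolute values of $M$ affine functions on $\mathbb R^n$ can have order $M^n$ strict local minima. This paper asks how many remain on average when the affine functions are arbitrary and the signs are fair coin tosses. For generic data, the number of local minima summed over all signs is shown to equal the number of vertices of a codimension-$n$ slice of the $M$-cube. For fixed $n$, we prove that the largest possible average is asymptotic to $\kappa_nM^{n/2}$, with $\kappa_n$ explicit. For hinging hyperplanes whose signs and orientations are both random, the constant is $2^{-n/2}\kappa_n$. The result extends O'Neil's theorem on hyperplane cuts of the cube, asymptotically, to every fixed codimension. It also gives the asymptotic maximum number of facets of a centrally symmetric $d$-polytope with $2(d+n)$ vertices, for fixed $n$.

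**Keywords** Piecewise linear · Hinging hyperplanes · Local minima · Cube slices · Centrally symmetric polytopes

## 1 Introduction

A hinging hyperplanes (HH) function on $\mathbb R^n$ consists of an affine part and $M$ signed basis functions, each bending along one hyperplane, called its hinge. The basis functions can be written with absolute values [1] or with maxima [2]. In the latter form, an HH function is a ReLU network with one hidden layer.

Huang, Xu and Wang [3] studied the minimization of such functions. They observed that the hinges can create $\binom Mn$ vertices, gave a local optimality condition equivalent to one of Conn and Mongeau [4], and proposed a descent algorithm. In their experiment the signs were chosen by coin tosses. For $n=5$ and $M=100$, where $\binom Mn$ exceeds 75 million, ten random starts found the global optimum over the unit box in every instance.

This suggests a question. Suppose that an adversary chooses all the affine functions, including their scales, and only the signs are random. How many local minima can the adversary obtain on average?

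For the absolute value form, we show that the average number of strict local minima never exceeds $2^{-n}\binom Mn^{1/2}$. Our main result is that, for fixed $n$ and $M\to\infty$, its maximum is asymptotic to $\kappa_nM^{n/2}$, where

$$\kappa_n=\frac{\theta_n^{\,n}}{8^{n/2}\,\Gamma(n/2+1)},\qquad \theta_n=\sqrt{\frac n\pi}\;\frac{\Gamma(n/2)}{\Gamma((n+1)/2)}. \tag{1}$$

For example, $\kappa_2=1/\pi^2$.

The question turns out to be equivalent to maximizing the number of vertices of a codimension-$n$ slice of the cube. O'Neil [5] solved that problem for $n=1$. For $n\ge2$, the best earlier upper bound known to us comes from the theorem of Adin and Stanley on centrally symmetric spheres (see [6]), which Novik and Zheng [7] proved sharp for spheres. We find that, for polytopes, the true maximum is asymptotically $\theta_n^n$ times that bound. This factor is less than one for every $n\ge2$.

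Section 2 introduces the models and reviews related results. Section 3 establishes the correspondence with slices and derives bounds valid in all dimensions. The sharp constant is obtained in Sect. 4. Section 5 gives examples, and Sect. 6 concludes.

## 2 Hinging Hyperplanes and Slices of the Cube

Throughout, $1\le n\le M$, $[M]=\{1,\dots,M\}$, and $l_m(x)=a_m^Tx+b_m$, $0\le m\le M$, are affine functions on $\mathbb R^n$. We write $A=[a_1,\dots,a_M]$, and $A_S$ denotes the submatrix with columns indexed by $S$.

### 2.1 Models with Random Signs

Let $\beta,\sigma$ be independent and uniform on $\{-1,1\}^M$. We consider

$$f_\beta(x)=l_0(x)+\sum_{m=1}^M\beta_m|l_m(x)|,\qquad g_{\beta,\sigma}(x)=l_0(x)+\sum_{m=1}^M\beta_m\max\{0,\sigma_ml_m(x)\}.$$

The orientation $\sigma_m$ selects the side of the hinge on which the basis function vanishes. Example 5.2 below shows why it must be random too.

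Let $N(f)$ be the number of strict local minima of $f$ on $\mathbb R^n$. Define

$$L(M,n)=\max_{l_0,\dots,l_M}\mathbb E\,N(f_\beta),\qquad L'(M,n)=\max_{l_0,\dots,l_M}\mathbb E\,N(g_{\beta,\sigma}).$$

The maxima exist because the expectations take finitely many values. With $\tau_m=\beta_m\sigma_m$, the vectors $\tau$ and $\beta$ are independent and uniform, and

$$2g_{\beta,\sigma}=\Big(2l_0+\sum_m\tau_ml_m\Big)+\sum_m\beta_m|l_m|. \tag{2}$$

Conditioning on $\tau$ therefore gives $L'(M,n)\le L(M,n)$.

### 2.2 Slices of the Cube

Let $Q=[-1,1]^M$. Its faces are

$$F(S,\varepsilon)=\{y\in Q: y_m=\varepsilon_m\text{ for }m\notin S\},\qquad S\subseteq[M],\quad \varepsilon\in\{-1,1\}^{[M]\setminus S}.$$

When $A$ has rank $n$, we call $P(A,c)=\{y\in Q:Ay=c\}$ a *slice of codimension $n$*. The pair $(A,c)$ is *generic* if any $n$ columns of $A$ are linearly independent and $c\notin AF$ for every face $F$ of dimension less than $n$. Almost every pair is generic.

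For a generic pair, the vertices of $P(A,c)$ correspond bijectively to the $n$-faces $F(S,\varepsilon)$ whose images contain $c$. Near such a vertex, the slice is an orthant in the coordinates $y_m$, $m\notin S$. Hence a nonempty generic slice is a simple polytope of dimension $M-n$. For $|S|=n$, put

$$p_S(c)=2^{-M}\,\#\{\varepsilon: c\in AF(S,\varepsilon)\},\qquad v(A,c)=\sum_{|S|=n}p_S(c).$$

A generic slice then has $2^Mv(A,c)$ vertices. These quantities do not change when the same invertible matrix is applied to $A$ and $c$.

### 2.3 Comparison with Earlier Work

Kac–Rice formulas have been used to count critical points of infinitely wide Gaussian networks [8] and kinks of finite Gaussian ReLU networks [9]. In our setting the weights are arbitrary and the randomness is discrete.

O'Neil [5] proved that a hyperplane cuts at most $\lceil M/2\rceil\binom M{\lceil M/2\rceil}$ edges of $Q$, and that this is attained. Recent work on vertex numbers of hyperplane sections can be found in [10]. For higher codimension, Lonke [11] gave a formula for the mean number of vertices of a *random* central slice.

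The polars of central slices are centrally symmetric polytopes. Their neighborliness is restricted [12, 13], so in general they cannot attain the Adin–Stanley bound. Novik and Zheng [7] note that there is not even a plausible upper bound conjecture for them. We are not aware of an earlier determination of the leading constant for $d$-polytopes with $2(d+n)$ vertices, for any fixed $n\ge2$.

## 3 Counting Local Minima

Call the data $l_0,\dots,l_M$ *generic* if $(A,-a_0)$ is generic and no $n+1$ hinges have a common point. For $|S|=n$, let $x_S$ be the intersection of the hinges indexed by $S$. The next theorem sums the optimality condition of [3, Corollary 4.1] over all signs. We rederive that condition in the form needed.

**Theorem 3.1** *For generic data, every local minimum of $f_\beta$ is strict and is one of the points $x_S$. The point $x_S$ is a local minimum with probability $p_S(-a_0)$. Consequently,*

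$$\sum_{\beta\in\{-1,1\}^M}N(f_\beta)=\#\{\text{vertices of }P(A,-a_0)\},$$

*which does not depend on the offsets $b_m$.*

*Proof* Fix $x$, let $T=\{m\in[M]:l_m(x)=0\}$, and put $s_m=\operatorname{sign}l_m(x)$ for $m\notin T$. Then $|T|\le n$, so the vectors $a_m$, $m\in T$, are independent. For small $z$,

$$f_\beta(x+z)-f_\beta(x)=u^Tz+\sum_{m\in T}\beta_m|a_m^Tz|,\qquad u=a_0+\sum_{m\notin T}\beta_ms_ma_m.$$

For this to be nonnegative, $u$ must lie in the span of those vectors, say $u=-\sum_{m\in T}y_ma_m$. The increment then equals $\sum_{m\in T}(\beta_m|t_m|-y_mt_m)$, where the numbers $t_m=a_m^Tz$ vary independently. It is always nonnegative exactly when $|y_m|\le\beta_m$ for all $m\in T$.

Thus $x$ is a local minimum if and only if

$$\beta_m=1\ \ (m\in T)\qquad\text{and}\qquad -a_0\in AF\big(T,(\beta_ms_m)_{m\notin T}\big).$$

Genericity forces $|T|=n$ and $|y_m|<1$ for $m\in T$, so the minimum is strict. For fixed $x=x_S$, the map $(\beta_m)_{m\notin S}\mapsto(\beta_ms_m)_{m\notin S}$ is a bijection. Hence exactly $2^Mp_S(-a_0)$ sign vectors satisfy the condition. □

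Degenerate data give the adversary no advantage.

**Corollary 3.1** *The number $L(M,n)$ is the maximum of $v(A,c)$ over generic pairs, and $2^ML(M,n)$ is the largest number of vertices of any slice of codimension $n$. Moreover,*

$$L'(M,n)=\max\ \mathbb E_\tau\,v(A,c-A\tau), \tag{3}$$

*where the maximum is over those $A,c$ for which all $2^M$ pairs $(A,c-A\tau)$ are generic.*

*Proof* For each $\beta$, surround the strict local minima of $f_\beta$ by disjoint closed balls, each with a smaller value at its center than anywhere on its boundary. This property survives a small perturbation of the data, for all $\beta$ at once. After a generic perturbation, each ball therefore still contains a local minimum. Theorem 3.1 gives the first assertion. The same argument with (2) gives (3).

It remains to bound nongeneric slices. A Hausdorff limit of polytopes with at most $k$ vertices has at most $k$ vertices. If $P(A,c)$ meets the interior of $Q$, then it depends continuously on $(A,c)$ near that pair, and so it is a limit of generic slices. Any nonempty $P(A,c)$ is the limit, as $t\downarrow0$, of the slices $P(A,(1-t)c)\supseteq(1-t)P(A,c)$, which meet the interior of $Q$. □

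The correspondence already determines the order of growth. The upper bound below is the Adin–Stanley argument (see [6]), which works for noncentral slices as well, followed by an evaluation in closed form.

**Theorem 3.2** *For all $1\le n\le M$,*

$$\Big(\frac M{16n}\Big)^{n/2}\le L(M,n)\le U(M,n):=2^{-n}\prod_{k=1}^{\lfloor(M-n)/2\rfloor}\Big(1+\frac n{2k}\Big)\le2^{-n}\binom Mn^{1/2}.$$

*Proof* Let $P$ be a nonempty generic slice, $d=M-n$ and $r=\lfloor d/2\rfloor$. The upper bounds are trivial for $d=0$, so let $d\ge1$.

We use the following standard facts [14]. The face ring of the simplicial polytope dual to $P$ is Cohen–Macaulay of dimension $d$. Its quotient by $d$ generic linear forms has graded dimensions $h_0,\dots,h_d$. These satisfy $h_i=h_{d-i}$, and their sum is the number of vertices of $P$.

Since opposite facets of $Q$ are disjoint, the face ring is a quotient of

$$\mathbb R[X_1,Y_1,\dots,X_M,Y_M]/(X_1Y_1,\dots,X_MY_M).$$

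This complete intersection has dimension $M$ and Hilbert series $(1+t)^M(1-t)^{-M}$, and $d$ generic linear forms are a regular sequence in it. Hence $h_i\le[t^i](1+t)^M(1-t)^{-n}$. Using this for $i\le r$ and symmetry for $i>r$, we obtain, for either parity of $d$,

$$\sum_ih_i\le2^{d-2r}[t^r]\frac{(1+t)^{2r+n+1}}{(1-t)^{n+1}}=2^{d-2r}[z^r](1-4z)^{-n/2-1}=2^MU(M,n).$$

The first equality follows by substituting $z=t/(1+t)^2$ in Cauchy's coefficient formula. Furthermore,

$$\prod_{k=1}^r\Big(1+\frac n{2k}\Big)^2\le\prod_{j=1}^d\Big(1+\frac nj\Big)=\binom Mn.$$

For the lower bound, let $q=\lfloor M/n\rfloor$. The slice $y_1+\dots+y_q=1/2$ of the $q$-cube has $q\binom{q-1}{\lfloor(q-1)/2\rfloor}=2^qU(q,1)$ vertices. Since $(1+\frac1{2k})^2\ge1+\frac1k$, we have $U(q,1)\ge\sqrt{q/8}\ge\sqrt{M/(16n)}$. Add $n$ copies of the corresponding univariate model, one in each coordinate, and set the unused $l_m$ to zero. The numbers of strict local minima multiply, and the copies are independent. □

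## 4 The Sharp Constant

In this section $n$ is fixed, $M$ is large, and $\lambda=\log M$. The letter $C$ and all implied constants depend only on $n$. We denote a standard Gaussian vector in $\mathbb R^n$ by $G$, the centered Gaussian density with covariance $K$ by $\varphi_K$, and $\varphi_I$ by $\varphi$.

The function $p_S/|\det A_S|$ is the density of $Ay$, where the $y_m$ are independent, uniform on $[-1,1]$ for $m\in S$, and uniform on $\{-1,1\}$ otherwise. This suggests a Gaussian approximation, but there are two obstacles. First, we need the density at a single point, and the columns may have arbitrary arithmetic structure. Second, the columns may have widely different scales. Sections 4.1 and 4.2 deal with the first obstacle, and Sect. 4.3 with the second.

### 4.1 Moving the Slice

Following the changes of a polytope as a point moves through its Gale diagram is a classical method; see, e.g., [15]. For the cube, the change at each wall is a sum of independent signs, and so it exhibits square-root cancellation.

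For a real function $w$ on the $n$-subsets of $[M]$, define

$$v_w(c)=\sum_Sw(S)p_S(c),\qquad w'(T)=\Big(\sum_{j\notin T}w(T\cup\{j\})^2\Big)^{1/2}\quad(|T|=n-1).$$

The Euclidean norms satisfy $\|w'\|=\sqrt n\,\|w\|$.

Given a generic pair $(A,c)$, call $e\in\mathbb R^n$ *admissible* if it lies in the span of no $n-1$ columns and the line $c+\mathbb Re$ misses $AF$ for every face $F$ of dimension less than $n-1$. The inadmissible vectors lie in finitely many proper subspaces.

**Lemma 4.1** *Let $(A,c)$ and $(A,c')$ be generic, with $c'-c$ admissible. Let $\mathcal X$ be the set of pairs $(T,\varepsilon)$ such that $|T|=n-1$ and $AF(T,\varepsilon)$ meets the segment $[c,c']$. Then*

$$|v_w(c')-v_w(c)|\le\lambda\,2^{-M}\sum_{(T,\varepsilon)\in\mathcal X}w'(T)+CM^{-n}\|w\|.$$

*Proof* The image of each $n$-face is a parallelepiped. The segment meets its boundary only transversally, at relative interior points of facets.

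For every $j\notin T$, the set $AF(T,\varepsilon)$ is a facet of the parallelepiped obtained by freeing $y_j$. That parallelepiped lies on the side toward which $-\varepsilon_ja_j$ points. Put $s(T,j)=1$ if $a_j$ and $c'-c$ lie on the same side of the span of $A_T$, and $s(T,j)=-1$ otherwise. Counting entries and exits gives

$$v_w(c')-v_w(c)=-2^{-M}\sum_{(T,\varepsilon)\in\mathcal X}D(T,\varepsilon),\qquad D(T,\varepsilon)=\sum_{j\notin T}\varepsilon_j\,s(T,j)\,w(T\cup\{j\}).$$

The coefficients $s(T,j)$ do not depend on $\varepsilon$. By Hoeffding's inequality, for fixed $T$ we have $|D(T,\varepsilon)|\le\lambda w'(T)$ for all but a fraction $2e^{-\lambda^2/2}$ of all sign vectors. Also, $|D(T,\varepsilon)|\le\sqrt M\,w'(T)$ always. The exceptional terms therefore contribute at most

$$2e^{-\lambda^2/2}\sqrt M\sum_Tw'(T)\le Ce^{-\lambda^2/2}M^{n/2}\|w\|\le CM^{-n}\|w\|.\qquad\square$$

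A first consequence is that no small family of vertices can carry a large share of the local minima.

**Lemma 4.2** *For every generic pair, $\sum_Sp_S(c)^2\le C\lambda^{2n}$.*

*Proof* We use induction on $n$, starting from $n=0$, where $p_\emptyset=1$. Choose an admissible $e$ and a linear surjection $\pi:\mathbb R^n\to\mathbb R^{n-1}$ with kernel $\mathbb Re$. The pair $(\pi A,\pi c)$ is generic. Denote its probabilities by $\bar p_T$.

Take $c'\in c+\mathbb Re$ outside $AQ$, so that $v_w(c')=0$. Every $(T,\varepsilon)\in\mathcal X$ satisfies $\pi c\in\pi AF(T,\varepsilon)$. Lemma 4.1, the Cauchy–Schwarz inequality and the induction hypothesis give

$$|v_w(c)|\le\lambda\sum_Tw'(T)\bar p_T+C\|w\|\le C\lambda^n\|w\|.$$

Now take $w(S)=p_S(c)$. □

### 4.2 A Gaussian Formula

The *leverage* of a column $a_m$ in $A$ is $a_m^T(AA^T)^{-1}a_m$. When all leverages are small, the next theorem describes where the local minima lie as well as how many there are.

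**Theorem 4.1** *Let $(A,c)$ be generic, let $K=AA^T$, and suppose that all leverages are at most $\rho^2\le1/(2n)$. Then*

$$\sum_{|S|=n}\Big|\,p_S(c)-|\det A_S|\,\varphi_K(c)\Big|\le C\lambda^3\rho^nM^{n-1/2}.$$

*Proof* By linear invariance, assume $K=I$. Then $|a_m|\le\rho$ and $\sum_m|a_m|^2=n$, so $\rho\ge M^{-1/2}$. The Cauchy–Binet formula gives $\sum_S(\det A_S)^2=1$, whence $\sum_S|\det A_S|\le M^{n/2}$.

For $|t|\le1$ we have $e^{-t^2/2-t^4}\le\cos t\le e^{-t^2/2}$. Therefore

$$e^{-|\xi|^2/2-\rho^2|\xi|^4}\le\prod_{m=1}^M\cos(a_m^T\xi)\le e^{-|\xi|^2/2}\qquad(|\xi|\le1/\rho). \tag{4}$$

Put $\eta=\lambda\rho$. We first prove the formula at the random point $c+\eta G$, and then return to $c$.

The function $c\mapsto\mathbb E\,p_S(c+\eta G)/|\det A_S|$ is a continuous density with characteristic function

$$\psi_S(\xi)=e^{-\eta^2|\xi|^2/2}\prod_{m\notin S}\cos(a_m^T\xi)\prod_{m\in S}\frac{\sin(a_m^T\xi)}{a_m^T\xi}.$$

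Since $\cos t\le(\sin t)/t\le1$ for $|t|\le1$, we have on $|\xi|\le1/\rho$

$$e^{-\rho^2|\xi|^4-\eta^2|\xi|^2/2}\le e^{|\xi|^2/2}\psi_S(\xi)\le e^{n\rho^2|\xi|^2/2}.$$

As $n\rho^2\le1/2$, it follows that in this ball

$$|\psi_S(\xi)-e^{-|\xi|^2/2}|\le C\eta^2(|\xi|^2+|\xi|^4)e^{-|\xi|^2/4}.$$

Outside the ball, the integral of $|\psi_S|$ is at most $C\eta^{-n}\Pr(|G|>\lambda)\le C/M\le C\rho^2$. The integral of $e^{-|\xi|^2/2}$ there is also at most $C\rho^2$. Fourier inversion and summation over $S$ yield

$$\sum_S\Big|\,\mathbb E\,p_S(c+\eta G)-|\det A_S|\,\varphi(c)\Big|\le C\lambda^2\rho^2M^{n/2}\le C\lambda^2\rho^nM^{n-1/2}. \tag{5}$$

The last step uses $M^{-1/2}\le\rho\le1$.

Esseen's inequality (see [16, Lemma 7.17]) states that a random vector $X\in\mathbb R^n$ with characteristic function $\psi$ satisfies

$$\sup_z\Pr(|X-z|\le\rho)\le C\rho^n\int_{|\xi|\le1/\rho}|\psi(\xi)|\,d\xi.$$

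By (4), at most $C\rho^n2^M$ vertices of $Q$ are therefore mapped by $A$ into any given ball of radius $\rho$.

Let $|w(S)|\le1$ for all $S$, and put $c'=c+\eta G$. Lemma 4.1 applies almost surely. Suppose that $|G|\le\lambda$, so that $[c,c']$ has length at most $\lambda^2\rho$. If $(T,\varepsilon)\in\mathcal X$, every vertex of $F(T,\varepsilon)$ is mapped within distance $2n\rho$ of this segment. That neighborhood is covered by $C\lambda^2$ balls of radius $\rho$. For fixed $T$, the faces $F(T,\varepsilon)$ are disjoint, so at most $C\lambda^2\rho^n2^M$ of them occur in $\mathcal X$.

There are at most $M^{n-1}$ sets $T$, and $w'(T)\le\sqrt M$. Hence

$$|v_w(c')-v_w(c)|\le C\lambda^3\rho^nM^{n-1/2}. \tag{6}$$

The remainder in Lemma 4.1 has been absorbed because $\rho^nM^{n-1/2}\ge1$. The event $|G|>\lambda$ contributes at most $2M^n\Pr(|G|>\lambda)\le C$ to the expectation of the left side. Thus (6) also holds in expectation.

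Finally, choose $w(S)$ to be the sign of $p_S(c)-|\det A_S|\varphi(c)$ and combine (5) with (6). □

### 4.3 Removing Dominant Hinges

The next lemma adapts the critical index argument for linear threshold functions [17] to vectors. Repeated deletion of points of large leverage is also used in outlier removal [18].

**Lemma 4.3** *Let $\delta=M^{-n/(n+1)}$, and suppose that any $n$ columns of $A$ are independent. There is a partition $[M]=H\cup J$, depending only on $A$, with $|H|\le C\lambda^2/\delta$, such that one of the following holds:*

*(a) all leverages in the matrix $A_J$ are at most $\delta$;*

*(b) $\sum_{S\subseteq J}p_S(c)\le1$ for every $c$.*

*Proof* Put $B=\lceil3n\lambda/\delta\rceil$ and $R=\lceil n\log_2M\rceil$. For large $M$ we have $RB\le M/2$. Repeatedly delete a column whose leverage in the current matrix exceeds $\delta$, stopping after at most $RB$ deletions. Let $H$ index the deleted columns. If the process stops early, then (a) holds.

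Otherwise, number the deleted columns $1,\dots,RB$ in order, and set

$$K_k=\sum_{m>k}a_ma_m^T,\qquad|z|_k=(z^TK_k^{-1}z)^{1/2}.$$

Each deletion gives $\det K_k=(1-|a_k|_{k-1}^2)\det K_{k-1}\le e^{-\delta}\det K_{k-1}$. Hence, for $k=jB$ with $1\le j\le R$,

$$M^{3n}\le\frac{\det K_{k-B}}{\det K_k}\le\Big(1+\sum_{k-B<m\le k}|a_m|_k^2\Big)^n.$$

Since $M^3>1+BM$, some index $i_j\in(k-B,k]$ satisfies $|a_{i_j}|_k>\sqrt M$.

Now let $S\subseteq J$, and suppose that $c=Ay$ with $y\in F(S,\varepsilon)$. The matrix $K_k^{-1/2}[a_{k+1},\dots,a_M]$ has orthonormal rows, so

$$\Big|c-\sum_{m\le k}\varepsilon_ma_m\Big|_k=\Big|\sum_{m>k}y_ma_m\Big|_k\le\sqrt M.$$

Given the other signs with indices at most $k$, this inequality can hold for at most one value of $\varepsilon_{i_j}$. Taking $j=1,\dots,R$ in turn, we see that $\varepsilon_{i_1},\dots,\varepsilon_{i_R}$ are determined by the remaining signs. Thus $p_S(c)\le2^{-R}\le M^{-n}$, and (b) follows. □

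### 4.4 The Extremal Problem

Theorem 4.1 leads us to maximize

$$Z(A)=\det(AA^T)^{-1/2}\sum_{|S|=n}|\det A_S|.$$

This is the volume of an $n$-dimensional orthogonal projection of a unit cube. The upper bound below is due to Chakerian and Filliman [19]. We include a proof, together with the nearly extremal matrices that we need.

**Lemma 4.4** *Every $A$ of rank $n$ satisfies $Z(A)\le(2\pi)^{n/2}\kappa_nM^{n/2}$. For large $M$, there is a matrix $A$ with $(A,0)$ generic, with all leverages at most $2n/M$, and with*

$$Z(A)\ge(2\pi)^{n/2}\kappa_nM^{n/2}(1-CM^{-1/2}).$$

*Proof* Let $\omega_n$ be the volume of the unit ball. For $u$ uniform on the unit sphere, $\mu:=\mathbb E|u_1|=\theta_n/\sqrt n$. By (1), the claimed upper bound equals $\omega_n(\mu\sqrt{nM}/2)^n$.

Assume $AA^T=I$. Then $Z(A)$ is the volume of the zonotope $\sum_m[-a_m/2,a_m/2]$. The spherical mean of its support function is $\frac\mu2\sum_m|a_m|\le\frac\mu2\sqrt{nM}$. Urysohn's inequality [20] bounds the volume of a convex body by $\omega_n$ times the $n$th power of this mean. This proves the first assertion.

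For the second, take independent columns uniform on the sphere. Let $\chi_k$ denote the length of a standard Gaussian vector in $\mathbb R^k$. By Gram–Schmidt, a standard Gaussian $n\times n$ matrix has mean absolute determinant $\prod_{k\le n}\mathbb E\chi_k=n!\,\omega_n(2\pi)^{-n/2}$. Since $\mu\,\mathbb E\chi_n=\sqrt{2/\pi}$, separating lengths from directions gives $\mathbb E|\det A_S|=n!\,\omega_n(\mu/2)^n$.

The terms $|\det A_S|$ are bounded by one and are independent for disjoint sets $S$. Their sum therefore has variance $O(M^{2n-1})$. The entries of $AA^T$ have variance $O(M)$. By Chebyshev's inequality, some realization satisfies

$$\sum_S|\det A_S|=\omega_n\Big(\frac{\mu M}2\Big)^n\big(1+O(M^{-1/2})\big),\qquad AA^T=\frac Mn\big(I+O(M^{-1/2})\big).$$

An arbitrarily small perturbation makes $(A,0)$ generic. □

We can now answer the question of the introduction.

**Theorem 4.2** *For fixed $n\ge1$ and $M\to\infty$,*

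$$L(M,n)=\kappa_nM^{n/2}\big(1+O(M^{-1/(2n+3)})\big),$$

$$L'(M,n)=2^{-n/2}\kappa_nM^{n/2}\big(1+O(M^{-1/(2n+3)})\big).$$

*Proof* Put $\alpha=\frac n2-\frac1{2n+2}$. Let $(A,c)$ be generic, and take $\delta,H,J$ from Lemma 4.3. At most $|H|M^{n-1}$ sets $S$ meet $H$. By Lemma 4.2 and the Cauchy–Schwarz inequality,

$$\sum_{S\cap H\ne\emptyset}p_S(c)\le C\lambda^{n+1}\delta^{-1/2}M^{(n-1)/2}=C\lambda^{n+1}M^\alpha.$$

In case (b), this gives $v(A,c)\le C\lambda^{n+1}M^\alpha$ for every $c$ with $(A,c)$ generic, which suffices for both upper bounds.

In case (a), conditioning on the signs indexed by $H$ gives

$$\sum_{S\subseteq J}p_S(c)=\mathbb E_\varepsilon\,v(A_J,c-A_H\varepsilon),$$

where $\varepsilon$ is uniform on $\{-1,1\}^H$. All pairs on the right are generic. Theorem 4.1 applies to them with $\rho^2=\delta$, and its error is at most $C\lambda^3\delta^{n/2}M^{n-1/2}=C\lambda^3M^\alpha$. With $K=A_JA_J^T$, we obtain

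$$v(A,c)=Z(A_J)\,\mathbb E_\varepsilon\,\varphi\big(K^{-1/2}(c-A_H\varepsilon)\big)+O(\lambda^{n+3}M^\alpha). \tag{7}$$

Since $\varphi\le(2\pi)^{-n/2}$, Lemma 4.4 and Corollary 3.1 give the upper bound for $L$.

For $L'$, let $\tilde A$ be any matrix with orthonormal rows and with columns of length at most $\rho$. Fourier inversion and (4) give, uniformly in $z$,

$$\mathbb E_\tau\,\varphi(z-\tilde A\tau)=\varphi_{2I}(z)+O(\rho^2). \tag{8}$$

Indeed, the two characteristic functions differ by at most $\rho^2|\xi|^4e^{-|\xi|^2}$ for $|\xi|\le1/\rho$, and by at most $2e^{-|\xi|^2/2}$ elsewhere.

Replace $c$ by $c-A\tau$ in (7). The partition does not depend on $\tau$, so we may first average over the signs $\tau_m$, $m\in J$, using (8) with $\tilde A=K^{-1/2}A_J$. We have $\varphi_{2I}\le(4\pi)^{-n/2}$, and the additional error is $O(\delta M^{n/2})=O(M^\alpha)$. Formula (3) now gives the upper bound for $L'$.

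For the lower bounds, take the matrix of Lemma 4.4 and apply Theorem 4.1 with $\rho^2=2n/M$. This gives

$$v(A,0)=\kappa_nM^{n/2}\big(1+O(\lambda^3M^{-1/2})\big). \tag{9}$$

Next choose $c$ arbitrarily close to zero with all pairs $(A,c-A\tau)$ generic. Theorem 4.1 and (8) give the same estimate for $\mathbb E_\tau v(A,c-A\tau)$, with the additional factor $2^{-n/2}$. □

The experiment in [3] has linear constraints. A fixed set of such constraints does not change the answer.

**Corollary 4.1** *Let $\Omega\subseteq\mathbb R^n$ be a fixed polyhedron with nonempty interior. Theorem 4.2 remains true when strict local minima relative to $\Omega$ are counted, with implied constants depending also on $\Omega$.*

*Proof* A strict local minimum in the relative interior of a $k$-face is a strict local minimum of the restriction to the affine hull of that face. This restriction is a model of the same kind in $k$ variables. By Theorem 3.2, the proper faces contribute $O(M^{(n-1)/2})$ in expectation. For the lower bound, an affine change of variables moves all vertices of an extremal arrangement into the interior of $\Omega$. □

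The geometric form of the theorem is as follows.

**Corollary 4.2** *For fixed $n\ge1$, each of the following equals $\kappa_nM^{n/2}2^M\big(1+O(M^{-1/(2n+3)})\big)$:*

*(i) the largest number of vertices of a codimension-$n$ slice of the $M$-cube;*

*(ii) the largest number of facets of a centrally symmetric $(M-n)$-polytope with $2M$ vertices.*

*Proof* Part (i) follows from Corollary 3.1 and Theorem 4.2.

If a polytope has vertices $\pm z_1,\dots,\pm z_M$, then $x\mapsto(z_m^Tx)_m$ maps its polar isomorphically onto a central slice. This gives the upper bound in (ii).

For the lower bound, it suffices to show that the slice in (9) has exactly $2M$ facets. The entries of $\Pi=A^T(AA^T)^{-1}A$ have absolute value at most $2n/M<1/2$. If $e_m$ is the $m$th unit vector, then $(I-\Pi)e_m/(1-\Pi_{mm})$ lies in $\ker A$. Its $m$th coordinate is $1$ and all its other coordinates lie in $(-1,1)$. Hence each of the $2M$ inequalities of the cube defines a facet. □

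Among centrally symmetric simplicial spheres of dimension $M-n-1$ with $2M$ vertices, the largest number of facets is $2^MU(M,n)$ [6, 7]. Since $U(M,n)\sim(M/8)^{n/2}/\Gamma(n/2+1)$, the ratio of the maximum for polytopes to the maximum for spheres tends to $\theta_n^n$. For $n\ge2$ we have $\theta_n=\sqrt n\,\mathbb E|u_1|<1$, by the Cauchy–Schwarz inequality. The limit is $8/\pi^2$ for $n=2$ and $3\sqrt3/8$ for $n=3$.

## 5 Numerical Examples

The first example illustrates Theorem 3.1, and the second shows the role of the randomness. The third evaluates the bounds at the sizes used in [3].

*Example 5.1* Let $f_\beta(x)=x/2+\sum_{m=1}^3\beta_m|x-m|$. The sign vector $(+,-,+)$ gives two local minima. Each of $(+,+,+)$, $(+,+,-)$, $(-,+,+)$ and $(-,+,-)$ gives one, and the other three give none. The total is six. The corresponding slice $y_1+y_2+y_3=-1/2$ of the 3-cube is a hexagon.

*Example 5.2* Let $M=nq$. For odd $q$, the function

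$$\sum_{i=1}^n\sum_{k=1}^q(-1)^{k-1}|x_i-k|$$

has $((q+1)/2)^n$ strict local minima. Thus a single sign vector can give order $M^n$. Next consider

$$\sum_{i=1}^n\sum_{k=1}^q\beta_{ik}\max\{0,3^k(x_i-k)\},$$

with random signs but fixed orientations. The slope in $x_i$ on $(k,k+1)$ has the sign of $\beta_{ik}$. The expected number of strict local minima is therefore $((q-1)/4)^n$. Hence the orientations in $g_{\beta,\sigma}$ cannot be left to the adversary.

*Example 5.3* Table 1 lists rounded values for the four sizes in [3, Example 5.2]. The column $U(M,n)$ bounds the expected number of strict local minima on all of $\mathbb R^n$, for both models. The last two columns are the leading terms of Theorem 4.2, and are not claimed as bounds at these sizes.

**Table 1** Vertices of the arrangement and average numbers of strict local minima

| $n$ | $M$ | $\binom Mn$ | $U(M,n)$ | $\kappa_nM^{n/2}$ | $2^{-n/2}\kappa_nM^{n/2}$ |
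|---|---|---|---|---|---|
| 3 | 30 | 4,060 | 5.06 | 3.55 | 1.25 |
| 3 | 100 | 161,700 | 32.5 | 21.6 | 7.63 |
| 5 | 30 | 142,506 | 6.57 | 3.40 | 0.60 |
| 5 | 100 | 75,287,520 | 156 | 68.9 | 12.2 |

The law of the offsets is not fully specified in [3]. If the $l_m$ are drawn independently of each other and of the signs, and $l_m$ has the same law as $-l_m$ for $m\ge1$, then those instances are mixtures of the model $g_{\beta,\sigma}$. In that case $U(M,n)$ bounds the expected number of strict local minima inside the box. Minima on its boundary must be added face by face, as in Corollary 4.1.

## 6 Conclusions

For generic data, the local minima of all sign versions of an HH function in absolute value form are counted by the vertices of one slice of the cube. In fixed dimension, random signs reduce the worst-case order from $M^n$ to $M^{n/2}$, and we have determined the sharp constant. The same holds for the maximum form when the orientations are also random. The result yields the asymptotic maximum number of facets of centrally symmetric $d$-polytopes with $2(d+n)$ vertices, for fixed $n$.

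These results count minima. They do not estimate basins of attraction, and so they do not bound the number of restarts needed by a descent method. That question remains open here, as does the sharp asymptotic formula when $n$ grows with $M$.
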